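\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ECI}{\textnormal{\textsc{ECI}}}
\newcommand{\CountPar}{\textsc{Counting Partitions}}
\newcommand{\SharpP}{\ensuremath{\#\mathsf{P}}}
\newcommand{\problem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.9\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Task:} #3
\end{minipage}}\par\medskip}

\title{Inconsistent Planning: A short hardness proof in which every choice is a tie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent may be indifferent between actions whose true costs differ. If such ties are broken at random, the \emph{cost of irrationality}, which compares what the agent pays with the optimum, becomes a random variable. Dementiev, Fomin and Ignatiev proved that evaluating its distribution function is \SharpP-hard when the costs are written in binary.

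We give a shorter proof that uses no gadgets and works for every fixed rational bias $\beta\in[0,1)$. The numbers $a_i$ of a partition instance serve as the vertices of the task graph, and the arc from $a_i$ down to $a_j$ costs $a_i-\beta a_j$. Then every choice is a tie, and one evaluation at the constant threshold $(3-\beta)/2$ counts the balanced partitions. A second short reduction recovers hardness for treewidth two and uniform tie-breaking.
\end{abstract}

\section{Introduction}

A plan is \emph{time-inconsistent} when its maker later departs from it without having learned anything new. Why would someone leave the end of a job for tomorrow, knowing that the interruption adds to the total work? Akerlof~\cite{Akerlof} traced such decisions to \emph{present bias}: today's effort is felt in full, while later effort is discounted. Kleinberg and Oren~\cite{KO} recast this explanation as a walk in a weighted graph, and Dementiev, Fomin and Ignatiev~\cite{DFI} made the walk random by letting chance settle the agent's ties. The following small instance already contains our construction.

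\medskip\noindent\textbf{Example.}
Carol can paint a fence in one session of $6$ hours. Stopping early is wasteful: she can work $5$ hours and leave a $2$-hour job, or work $4$ hours and leave a $4$-hour job. The $4$-hour job can in turn be reduced to the $2$-hour job in $3$ hours; see Fig.~\ref{fig:example}. Carol counts future hours at half their value. Since $6=5+\frac22=4+\frac42$ and $4=3+\frac22$, she never prefers one option to another. Yet her four possible schedules take $6$, $7$, $8$ and $9$ hours. Each exceeds the optimum by half the sum of the unfinished jobs at which she stops, so her total cost encodes a subset sum.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=7mm}]
\node[v,label=left:$s$] (a) at (0,0) {$6$};
\node[v] (b) at (2.4,0) {$4$};
\node[v] (c) at (4.8,0) {$2$};
\node[v,label=right:$t$] (d) at (7.2,0) {$0$};
\draw[->] (a) -- node[above] {$4$} (b);
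\draw[->] (b) -- node[above] {$3$} (c);
\draw[->] (c) -- node[above] {$2$} (d);
\draw[->] (a) to[bend right=30] node[below] {$5$} (c);
\draw[->] (b) to[bend right=30] node[below] {$4$} (d);
\draw[->] (a) to[bend left=35] node[above] {$6$} (d);
\end{tikzpicture}
\caption{Carol's task graph. The arc from label $x$ to label $y$ costs $x-y/2$.}
\label{fig:example}
\end{figure}

\medskip\noindent\textbf{The Model.}
Following \cite{KO,DFI}, a \emph{time-inconsistent planning model} $M=(G,w,s,t,p,\beta)$ consists of:
\begin{itemize}
\item a directed acyclic \emph{task graph} $G$ without parallel arcs, with costs $w\colon E(G)\to\mathbb{N}$;
\item a start vertex $s$ and a target $t$, which we assume to be reachable from every vertex;
\item a rational bias $\beta\in[0,1]$;
\item for each vertex $u\ne t$, a rational probability distribution $p(u,\cdot)$ on the admissible arcs leaving $u$, defined next.
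\end{itemize}
The agent \emph{perceives} the cost of a path as the cost of its first arc plus $\beta$ times the cost of the rest. Let $d(v,t)$ be the least true cost of a $v$-$t$ path. Among the $u$-$t$ paths that begin with the arc $uv$, the least perceived cost is therefore
\begin{equation}\label{eq:perceived}
w(uv)+\beta\, d(v,t).
\end{equation}
We call $uv$ \emph{admissible} if it minimizes \eqref{eq:perceived} over the arcs leaving $u$. The agent starts at $s$ and moves from $u$ to $v$ with probability $p(u,v)$ until she arrives at $t$. The paths that she takes with positive probability are called \emph{feasible}. We assume $d(s,t)>0$.

\begin{definition}[Cost of irrationality \cite{DFI}]
Let $C_\beta$ be the true cost of the agent's random path. The \emph{cost of irrationality} of $M$ is the random variable $X_\beta=C_\beta/d(s,t)$.
\end{definition}

\noindent\textbf{Our contribution.}
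The main theorem of \cite{DFI} (Theorem~2 there) states that the following problem is \SharpP-hard. Throughout, numbers are written in binary and hardness refers to polynomial-time Turing reductions.

\problem{\textsc{Estimating the Cost of Irrationality} (\ECI)}{A model $M=(G,w,s,t,p,\beta)$ and a rational threshold $W\ge0$.}{Output the probability of the event $X_\beta\le W$.}

We reprove this theorem for every fixed rational $\beta\in[0,1)$. The whole argument consists of Lemma~\ref{lem:ties} and the proof of Theorem~\ref{thm:main}. Like the original, it starts from \CountPar\ and lets the agent's path select a random subset. It saves work in three places.
\begin{itemize}
\item[(a)] The proof in \cite{DFI} builds a diamond gadget for each number. The four weights of a diamond involve an auxiliary large constant, and one of them is negative and has to be shifted afterwards. We use one vertex for each number and one formula for all weights, which are positive from the start.
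\item[(b)] That proof checks the ties, proves both directions of a correspondence between paths and partitions, and obtains $d(s,t)$ from a shortest-path algorithm. Here the path costs, the distances and the ties all come from the single identity~\eqref{eq:cost}.
\item[(c)] That proof passes through the problem of counting paths of an exact cost, and then subtracts two probabilities whose thresholds depend on the input. We ask for one probability, at a threshold that depends only on $\beta$.
\end{itemize}
The graphs in \cite{DFI} also have treewidth two and uniform tie-breaking, which those of Theorem~\ref{thm:main} do not. Theorem~\ref{thm:tw} obtains both restrictions by an equally short reduction, again with one query at a constant threshold. Lemma~\ref{lem:ties} has two further consequences for each rational $\beta\in[0,1)$: the exact maximum number of different feasible costs (Theorem~\ref{thm:many}), and hardness for every fixed rational $W>1$ (Corollary~\ref{cor:threshold}).

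\medskip\noindent\textbf{Related Work.}
The proof in \cite{DFI} is the only earlier proof of the theorem that we know. Its outline is that of the reduction by Mihal\'ak, \v{S}r\'amek and Widmayer~\cite{MSW} for counting short paths in acyclic graphs. The hardness of tail probabilities of random sums is a familiar theme. See Kleinberg, Rabani and Tardos~\cite{KRT} for weighted Bernoulli trials, Haase and Kiefer~\cite{HK} for costs in Markov chains, and Kleinberg, Oren, Raghavan and Sklar~\cite{KORS} for an application to sunk-cost bias. What is particular to \ECI\ is that the randomness must come from the ties of a biased agent.

Our weights have the form of the potential-based shaping rewards of Ng, Harada and Russell~\cite{NHR}, with the bias in place of the discount factor. Keeping only the arcs between consecutive vertices and the arcs into $t$ leaves a fan, the graph by which Kleinberg and Oren~\cite{KO} model Akerlof's story. The chain of triangles in Section~\ref{sec:tw} is a standard encoding of subsets. Fomin and Str{\o}mme~\cite{FS} use it, with other weights, for the problem of motivating a present-biased agent.

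\section{Many different costs of irrationality}\label{sec:many}

In this section we generalize Carol's graph. Fix a rational $\beta\in[0,1)$ with denominator $q$. Take \emph{labels}
\[
a_0\ge a_1\ge\dots\ge a_n>a_{n+1}=0
\]
that are integer multiples of $q$. We write $[n]=\{1,\dots,n\}$ and $a(I)=\sum_{i\in I}a_i$. The task graph $G_a$ has vertices $0,1,\dots,n+1$, with $s=0$ and $t=n+1$, and for all $i<j$ an arc $ij$ of cost
\[
w(ij)=a_i-\beta a_j.
\]
These costs are positive integers. Every $I\subseteq[n]$ is the set of internal vertices of exactly one $s$-$t$ path, which we denote by $P_I$.

\begin{lemma}\label{lem:ties}
In $G_a$, the path $P_I$ costs $a_0+(1-\beta)\,a(I)$, the distance $d(s,t)$ equals $a_0$, and every arc is admissible.
\end{lemma}

\begin{proof}
Consider a path from a vertex $i\neq t$ to $t$, and let $I$ be its set of internal vertices. Each $j\in I$ contributes $-\beta a_j$ when entered and $a_j$ when left. As $t$ has label $0$, the path costs
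\begin{equation}\label{eq:cost}
a_i+(1-\beta)\,a(I).
\end{equation}
This is least for $I=\emptyset$, so $d(i,t)=a_i$; the same equality is trivial for $i=t$. Hence $w(ij)+\beta\,d(j,t)=a_i$ for every arc $ij$, and this value does not depend on $j$.
\end{proof}

Theorem~1 of \cite{DFI} shows that feasible paths can have exponentially many different costs. The lemma gives the exact maximum.

\begin{theorem}\label{thm:many}
For every rational $\beta\in[0,1)$, the largest number of different costs of feasible paths in a model with $n+2$ vertices is $2^n$.
\end{theorem}

\begin{proof}
In an acyclic graph an $s$-$t$ path is determined by its set of internal vertices, so there are at most $2^n$ such paths. To attain the bound, take $G_a$ with $a_i=q2^{n-i}$ for $0\le i\le n$, and give every arc positive probability. All paths $P_I$ are then feasible, and the sums $a(I)$ are distinct.
\end{proof}

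\section{Hardness of estimating the cost of irrationality}\label{sec:main}

We reduce from the same \SharpP-hard problem~\cite{Dyer} as Dementiev, Fomin and Ignatiev. For completeness, Remark~\ref{rem:partition} recalls why it is hard.

\problem{\CountPar}{Positive integers $a_1,\dots,a_n$ with sum $A$.}{Find the number $N$ of sets $I\subseteq[n]$ with $a(I)=A/2$.}

\begin{theorem}\label{thm:main}
For every fixed rational $\beta\in[0,1)$, \ECI\ is \SharpP-hard, even for the fixed threshold $W=(3-\beta)/2$.
\end{theorem}

\begin{proof}
Sorting and scaling do not change $N$, so we may assume that $a_1\ge\dots\ge a_n$ are multiples of $q$. Put $a_0=A$ and $a_{n+1}=0$, and take the graph $G_a$. By Lemma~\ref{lem:ties}, we may choose the transition probabilities freely. Let the agent at $i$ toss a fair coin for each of $i+1,\dots,n$ and move to the first vertex that gets heads, or to $t$ if none does. That is,
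\[
p(i,j)=2^{i-j}\quad (i<j\le n),\qquad p(i,t)=2^{i-n}.
\]
This model can be written down in polynomial time.

Along every $s$-$t$ path the probabilities multiply to $2^{-n}$. Thus the agent follows $P_I$ for a uniformly random $I\subseteq[n]$, and Lemma~\ref{lem:ties} gives
\[
X_\beta=1+(1-\beta)\,\frac{a(I)}{A}.
\]
So $X_\beta\le W$ if and only if $a(I)\le A/2$. Taking complements shows that exactly half of the $2^n-N$ sets with $a(I)\ne A/2$ have $a(I)<A/2$. Therefore
\begin{equation}\label{eq:half}
\Pr\bigl(a(I)\le A/2\bigr)=\frac12+\frac{N}{2^{n+1}},
\end{equation}
and one call to \ECI\ yields $N=2^{n+1}\Pr(X_\beta\le W)-2^n$.
\end{proof}

The same construction handles other thresholds.

\begin{corollary}\label{cor:threshold}
\ECI\ is \SharpP-hard for all fixed rationals $\beta\in[0,1)$ and $W>1$.
\end{corollary}

\begin{proof}
Write $W=1+(1-\beta)(k+\theta)$ with an integer $k\ge0$ and $0<\theta\le1$. Sort the input as before. We may assume $a_1\le A/2$, since otherwise $N=0$. Then $L=A/(2\theta)$ is at least $a_1$. After scaling the input by a constant, $L$ and all $a_i$ are integer multiples of $q$.

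Apply Lemma~\ref{lem:ties} to the labels $L,\dots,L,a_1,\dots,a_n,0$, with $k+1$ copies of $L$. Let the agent visit all these copies with probability one and then toss coins as above. Now $X_\beta=1+(1-\beta)(k+a(I)/L)$, which is at most $W$ exactly when $a(I)\le\theta L=A/2$. By \eqref{eq:half}, the probability of this event determines $N$.
\end{proof}

\begin{remark}\label{rem:partition}
Counting the perfect matchings of a graph is \SharpP-hard by Valiant's theorem~\cite{Valiant}. A textbook encoding going back to Karp~\cite{Karp} reduces it to \CountPar. Take a graph with vertices $0,\dots,r-1$, none of them isolated, and $m$ edges. Put $b=m+1$, give each edge $uv$ the number $b^u+b^v$, and let $S$ be the sum of these numbers. No carries occur in base $b$, so a set of edges has sum $T=\sum_v b^v\le S$ exactly when it is a perfect matching. Append the numbers $S+T$ and $2S-T$, which makes the total $4S$. A balanced partition separates these two, and the edge numbers on the side of $2S-T$ sum to $T$. Conversely, every set of edges with sum $T$ gives a balanced partition. Thus $N$ is twice the number of perfect matchings.
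\end{remark}

\section{ECI on graphs of treewidth two}\label{sec:tw}

Corollary~1 of \cite{DFI} states that \ECI\ stays hard when the undirected graph underlying $G$ has treewidth two. To recover it, we follow \cite{DFI} in giving each coin its own branching vertex. A triangle for each number suffices, and the only part of the previous sections that we need is the counting identity~\eqref{eq:half}.

\begin{theorem}\label{thm:tw}
For every fixed rational $\beta\in[0,1)$, \ECI\ is \SharpP-hard even when $G$ has treewidth two and out-degrees at most two, each $p(u,\cdot)$ is uniform on the arcs leaving $u$, and $W=(3+\beta)/(2+2\beta)$.
\end{theorem}

\begin{proof}
Scale an instance of \CountPar\ so that all $\beta a_i$ are integers. Take vertices $s=v_0,v_1,\dots,v_n=t$. For each $i\in[n]$, join $v_{i-1}$ to $v_i$ by a direct arc of cost $(1+\beta)a_i$, and also by a detour through a new vertex, consisting of two arcs of cost $a_i$ each. All blocks of the underlying graph are triangles, so its treewidth is two.

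For both arcs leaving $v_{i-1}$, the quantity \eqref{eq:perceived} equals $(1+\beta)a_i+\beta\,d(v_i,t)$. We may therefore give each of them probability $1/2$, and the set $I\subseteq[n]$ of detours taken is uniformly random. The $i$th detour costs $(1-\beta)a_i$ more than the direct arc, so
\[
d(s,t)=(1+\beta)A\qquad\text{and}\qquad X_\beta=1+\frac{1-\beta}{1+\beta}\cdot\frac{a(I)}{A}.
\]
Hence $X_\beta\le W$ if and only if $a(I)\le A/2$, and \eqref{eq:half} gives $N=2^{n+1}\Pr(X_\beta\le W)-2^n$.
\end{proof}

\section{Conclusion}

With the costs $a_i-\beta a_j$, present bias places no constraint on the agent's walk, and her excess cost is proportional to the sum of the labels at which she stops. The hardness of \ECI\ follows from this by tossing coins. The range of parameters in Corollary~\ref{cor:threshold} is the natural one: $X_\beta\ge1$ always holds, $X_1$ is identically $1$, and the case $W=1$ is solvable in polynomial time by Theorem~3 of \cite{DFI}.

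We leave one question. Theorem~\ref{thm:main} uses the graphs $G_a$ with geometric transition probabilities, while Theorem~\ref{thm:tw} uses uniform probabilities on other graphs. Is \ECI\ still \SharpP-hard on the graphs $G_a$ when the agent picks an outgoing arc uniformly?

\begin{thebibliography}{99}

\bibitem{Akerlof}
George A. Akerlof.
\newblock Procrastination and obedience.
\newblock {\em American Economic Review}, 81(2):1--19, 1991.

\bibitem{DFI}
Yuriy Dementiev, Fedor V. Fomin, and Artur Ignatiev.
\newblock Inconsistent planning: When in doubt, toss a coin!
\newblock In {\em Proceedings of the 36th AAAI Conference on Artificial Intelligence}, 2022.
\newblock Statement numbers refer to arXiv:2112.03329.

\bibitem{Dyer}
Martin Dyer, Alan Frieze, Ravi Kannan, Ajai Kapoor, Ljubomir Perkovic, and Umesh Vazirani.
\newblock A mildly exponential time algorithm for approximating the number of solutions to a multidimensional knapsack problem.
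\newblock {\em Combinatorics, Probability and Computing}, 2(3):271--284, 1993.

\bibitem{FS}
Fedor V. Fomin and Torstein J. F. Str{\o}mme.
\newblock Time-inconsistent planning: Simple motivation is hard to find.
\newblock In {\em Proceedings of the 34th AAAI Conference on Artificial Intelligence}, pages 9843--9850, 2020.

\bibitem{HK}
Christoph Haase and Stefan Kiefer.
\newblock The odds of staying on budget.
\newblock arXiv:1409.8228, 2014.

\bibitem{Karp}
Richard M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{KO}
Jon Kleinberg and Sigal Oren.
\newblock Time-inconsistent planning: A computational problem in behavioral economics.
\newblock In {\em ACM Conference on Economics and Computation (EC)}, pages 547--564, 2014.

\bibitem{KORS}
Jon Kleinberg, Sigal Oren, Manish Raghavan, and Nadav Sklar.
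\newblock Stochastic model for sunk cost bias.
\newblock arXiv:2106.11003, 2021.

\bibitem{KRT}
Jon Kleinberg, Yuval Rabani, and \'Eva Tardos.
\newblock Allocating bandwidth for bursty connections.
\newblock {\em SIAM Journal on Computing}, 30(1):191--217, 2000.

\bibitem{MSW}
Mat\'u\v{s} Mihal\'ak, Rastislav \v{S}r\'amek, and Peter Widmayer.
\newblock Approximately counting approximately-shortest paths in directed acyclic graphs.
\newblock {\em Theory of Computing Systems}, 58(1):45--59, 2016.

\bibitem{NHR}
Andrew Y. Ng, Daishi Harada, and Stuart Russell.
\newblock Policy invariance under reward transformations: Theory and application to reward shaping.
\newblock In {\em Proceedings of the 16th International Conference on Machine Learning (ICML)}, pages 278--287, 1999.

\bibitem{Valiant}
Leslie G. Valiant.
\newblock The complexity of computing the permanent.
\newblock {\em Theoretical Computer Science}, 8(2):189--201, 1979.

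\end{thebibliography}

\end{document}
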